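\documentclass{amsproc}

\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\begin{document}

\title[Simultaneous eigenfunctions]{Simultaneous eigenfunctions for Heckman-Opdam processes and the symmetries of the alcove}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the generators of Heckman-Opdam diffusions for an irreducible reduced root system and multiplicities $\kappa k$, where $k>0$ is fixed. We determine all Weyl group invariant $C^2$-functions which are eigenfunctions for two, and hence for all, values of $\kappa$. Their span contains each irreducible representation of the symmetry group of the alcove exactly once. In type $A_{N-1}$ there is, besides the elementary symmetric polynomials used by R\"osler and Voit, one more such function for odd $N\ge3$, and there are two more for even $N\ge4$. These give additional martingales. For the family of type $BC_N$ studied by R\"osler and Voit, we show that their list is complete among invariant real-analytic functions.
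\end{abstract}

\maketitle

\section{Introduction}

In the classical $\beta$-ensembles, suitably scaled, the mean of the characteristic polynomial does not depend on the inverse temperature. A dynamic explanation was given in \cite{KVW, V1} for Bessel and Jacobi processes, and by R\"osler and Voit \cite{RV} for Heckman-Opdam processes of types $A$ and $BC$; see also \cite{V2}. Up to a time change, the generators have the form $\Delta+\kappa H$ with a second-order operator $\Delta$ and a drift $H$. Certain combinations of elementary symmetric polynomials are eigenfunctions of both $\Delta$ and $H$, and so they give martingales for all $\kappa$ at once.

In the present paper we ask for \emph{all} functions with this property. One source is well known: the orbit sum of a minuscule weight is a Heckman-Opdam polynomial for every multiplicity \cite{HS, M}. In type $A$ these orbit sums are the elementary symmetric polynomials. Loris and Sasaki \cite{LS} compared the eigenfunctions attached to fundamental weights with their limits for $\kappa\to\infty$, and noted that they agree in type $A$. We know of no earlier classification.

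The minuscule weights do not give everything. For instance, for $N\ge3$ particles on the unit circle, $\operatorname{Im}(e_1^2\,\overline{e_2})$ is an eigenfunction for all $\kappa$. For an irreducible reduced root system and multiplicities $\kappa k$ with $k>0$, the answer is as follows. The isometry group $\Gamma$ of the alcove splits the functions on the alcove into isotypic components. In each component the lowest eigenspace of the negative generator is independent of $\kappa$, and all simultaneous eigenfunctions lie in the sum of these spaces. Each of them is irreducible, and their sum has dimension $|\{\sigma\in\Gamma:\sigma^2=1\}|$. The same list results in the non-compact case, with no growth condition.

That these ground states are independent of $\kappa$ follows quickly from triangularity. The work lies in the converse, because many Heckman-Opdam polynomials may share an eigenvalue for all $\kappa$, and their dependence on $\kappa$ may cancel in a linear combination. We use induction on the rank and two tools. The first is the Freudenthal-type recursion for the coefficients, which is standard in Heckman-Opdam theory. The second is an ordinary differential equation along an edge of the Weyl chamber. It exists because a simultaneous eigenfunction is an eigenfunction for negative $\kappa$ as well. In its simplest form it is a trigonometric version of Feigin's restriction of Calogero-Moser operators to strata at special multiplicities \cite{F}.

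Section 2 contains the background, the main theorem and two consequences. Section 3 provides the tools. The theorem is proved for type $A$ in Section 4, for types $D$ and $E$ in Section 5, and for two root lengths in Section 6. Section 7 treats the non-reduced system $BC_N$ along the lines of multiplicities used in \cite{RV}, which do not pass through the origin. Other families of multiplicities are not considered.

\section{Heckman-Opdam theory and the main result}

We refer to \cite{HS} for the background, and to \cite{B} for coordinates, numbering and numerical data of root systems. Up to Section 6, $R$ is an irreducible reduced crystallographic root system spanning a Euclidean space $\mathfrak a$ of dimension $n$. It has Weyl group $W$, simple roots $\alpha_i$, fundamental weights $\omega_i$, root lattice $Q$ and weight lattice $P$. We fix a $W$-invariant function $k:R\to\,]0,\infty[$ and put
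$$\rho=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha,\qquad
H=\sum_{\alpha\in R_+}k_\alpha\coth\Bigl(\frac{\langle\alpha,x\rangle}2\Bigr)\partial_\alpha,\qquad L_\kappa=\Delta+\kappa H .$$
In types $A,D,E$ we normalize $k=1$ and $|\alpha|^2=2$.

A \emph{simultaneous eigenfunction} is a $W$-invariant $f\in C^2(\mathfrak a)$, $f\neq0$, with
\begin{equation}\label{sim}
\Delta f=af,\qquad Hf=bf
\end{equation}
off the walls, for some $a,b\in\mathbb C$. Equivalently, $f$ is an eigenfunction of $L_\kappa$ for two values of $\kappa$. Let $\mathcal E$ be the span of these functions.

For dominant $\lambda$ let $m_\lambda=\sum_{\mu\in W\lambda}e^{\langle\mu,\cdot\rangle}$, and let $\mathcal T^W$ be the span of the $m_\lambda$. Then
\begin{equation}\label{triang}
\Delta m_\lambda=|\lambda|^2m_\lambda,\qquad
Hm_\lambda\in2\langle\rho,\lambda\rangle m_\lambda+\operatorname{span}\{m_\mu:\mu<\lambda\}
\end{equation}
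in the dominance order. Both $|\lambda|^2$ and $\langle\rho,\lambda\rangle$ increase strictly in this order. The minimal dominant weights are the \emph{minuscule} ones, with $\langle\lambda,\alpha^\vee\rangle\in\{0,1\}$ for all $\alpha\in R_+$. We count $0$ as minuscule, so that each class in $P/Q$ contains exactly one.

Replacing $\coth$ by $\cot$ gives the generator $\widehat L_\kappa$ of a diffusion $(\widehat X_{t,\kappa})_{t\ge0}$ on the alcove of $W\ltimes2\pi Q^\vee$. Its semigroup is diagonalized by the Heckman-Opdam polynomials in $L^2(\delta^\kappa)$, where $\delta=\prod_{\alpha\in R_+}|\sin(\langle\alpha,x\rangle/2)|^{2k_\alpha}$; see \cite{RR}. We regard $f\in\mathcal T^W$ also as the function $f(ix)$ on the alcove, and then $L_\kappa$ corresponds to $-\widehat L_\kappa$. Eigenfunctions of $\Delta$ on a torus are trigonometric polynomials, so the following theorem settles the compact case as well.

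We write $\lambda^*$ for the image of $\lambda$ under the nontrivial automorphism of the Dynkin diagram. For $D_4$ we take the one which changes the sign of the last coordinate.

\begin{theorem}\label{main}
The space $\mathcal E$ is spanned by the $m_\lambda$ with minuscule $\lambda$, the functions in the following table, and, for $D_4$, their images under triality.
$$\begin{array}{l|l|l|c|c}
R&f&\lambda&a&b\\ \hline
A_{N-1},\ N\ge3&m_\lambda-m_{\lambda^*}&2\omega_1+\omega_{N-2}&6&4N-6\\
A_{2r-1},\ r\ge2&m_\lambda-m_{\lambda^*}&\omega_1+\omega_{r-1}&r/2+2&r^2+2r-2\\
D_n,\ n\ge4&m_\lambda-m_{\lambda^*}&(1,1,\ldots,1)&n&n(n-1)\\
D_n,\ n\ge4&m_\lambda-m_{\lambda^*}&(2,1,\ldots,1)&n+3&(n+2)(n-1)\\
D_4&\sum_{\sigma\in S_3}\operatorname{sgn}(\sigma)m_{\sigma\lambda}&(5,1,1,1)&28&36\\
E_6&m_\lambda-m_{\lambda^*}&\omega_1+\omega_3&8&46
\end{array}$$
\end{theorem}

We first check that these functions satisfy (\ref{sim}). The isometry group $\Gamma$ of the alcove is the semidirect product of $P^\vee/Q^\vee$ and the group of diagram automorphisms. The first factor multiplies the $m_\lambda$ by characters of $P/Q$, and the second permutes them. This action commutes with $\Delta$ and $H$. Hence (\ref{triang}) gives:

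\begin{lemma}\label{exist}
Let $\Pi\in\mathbb C[\Gamma]$, and let $\lambda$ be minimal among the dominant weights with $\Pi m_\lambda\ne0$. Then $\Pi m_\lambda$ is a simultaneous eigenfunction.
\end{lemma}

The choice $\Pi=1$ gives the minuscule orbit sums. For $m_\lambda-m_{\lambda^*}$ we need $\mu=\mu^*$ for all dominant $\mu<\lambda$. In the first row of the table, such a $\mu$ has entries $0,\pm1$ with sum $0$. In the second row $\mu=\omega_r$, and in the next two rows $\mu$ has an entry $0$. For $E_6$, the dominant weights in $Q$ with $|\mu|^2\le8$ are
\begin{equation}\label{E6list}
0,\quad\omega_2,\quad\omega_1+\omega_6,\quad\omega_4,\quad2\omega_2,\quad\omega_1+\omega_3,\quad\omega_5+\omega_6,
\end{equation}
and the first five are fixed by $*$.

For $D_4$ we write $\mu=[p_1,p_2,p_3;c]$, where the $p_i$ are the coefficients of the three outer fundamental weights and $c$ is that of $\omega_2$. With $\Sigma=\sum p_i$ and $T=\sum p_i^2$,
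\begin{equation}\label{D4}
|\mu|^2=\tfrac12(\Sigma^2+T)+2c\Sigma+2c^2,\qquad2\langle\rho,\mu\rangle=6\Sigma+10c .
\end{equation}
We have $\mu\in Q$ if and only if the $p_i$ have equal parity. The antisymmetrizer of $S_3$ kills $m_\mu$ unless the $p_i$ are distinct, which for $\mu\in Q$ forces $\Sigma\ge6$. So $(5,1,1,1)=[4,0,2;0]$ is minimal, as required.

The converse part of Theorem \ref{main} is proved in Sections 3--6. We first note two consequences.

\begin{corollary}
The $\Gamma$-module $\mathcal E$ contains each irreducible representation $\pi$ exactly once, and $\dim\mathcal E=|\{\sigma\in\Gamma:\sigma^2=1\}|$. For every $\kappa>0$, the copy of $\pi$ in $\mathcal E$ is the lowest eigenspace of $-\widehat L_\kappa$ on the $\pi$-isotypic part of $L^2(\delta^\kappa)$.
\end{corollary}

\begin{proof}
As $\Gamma$ acts faithfully on the alcove and $\mathcal T^W$ is dense in $L^2(\delta^\kappa)$, each $\pi$ occurs in $\mathcal T^W$. Lemma \ref{exist}, with the isotypic projection $\Pi$, shows that it occurs in $\mathcal E$.

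The group $\Gamma$ is dihedral of order $2N$ for $A_{N-1}$ $(N\ge3)$, $S_4$ for $D_4$, dihedral of order $8$ for $D_n$ $(n\ge5)$, and $S_3$ for $E_6$. It has order $2$ for $A_1,B_n,C_n,E_7$ and is trivial otherwise. The sum of the degrees of its irreducible representations is accordingly $N+1$ or $N+2$ (for $N$ odd or even), $10$, $6$, $4$, $2$, $1$. In each case this equals the number of solutions of $\sigma^2=1$, and also $\dim\mathcal E$ by Theorem \ref{main}.

Finally, let $r_0$ be the minimum of $r(\lambda)=|\lambda|^2+2\kappa\langle\rho,\lambda\rangle$ over all $\lambda$ with $\Pi m_\lambda\ne0$. The Heckman-Opdam polynomial $P_\lambda\in m_\lambda+\operatorname{span}\{m_\mu:\mu<\lambda\}$ has eigenvalue $r(\lambda)$. Thus $\Pi P_\lambda=0$ if $r(\lambda)<r_0$, and $\Pi P_\lambda=\Pi m_\lambda\in\mathcal E$ if $r(\lambda)=r_0$. So the lowest eigenspace is a nonzero submodule of the irreducible module $\Pi\mathcal E$.
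\end{proof}

\begin{corollary}
Let $f$ be continuous on the alcove. Suppose that for some positive $\kappa\ne\kappa'$, some $c>0$ and some $r\in\mathbb R$,
$$\mathbb E_x\bigl(f(\widehat X_{t,\kappa})\bigr)=e^{rt}\,\mathbb E_x\bigl(f(\widehat X_{ct,\kappa'})\bigr)$$
for all $t\ge0$ and all starting points $x$. Then $f\in\mathcal E$.
\end{corollary}

\begin{proof}
Let $f=\sum f_j=\sum f_j'$ be the expansions into nonzero eigenfunctions of $-\widehat L_\kappa$ and $-\widehat L_{\kappa'}$, with strictly increasing eigenvalues $r_j$ and $r_j'$. Then $\sum e^{-r_jt}f_j=\sum e^{(r-cr_j')t}f_j'$ in $L^2(\delta^{\max(\kappa,\kappa')})$. Comparing leading terms for $t\to\infty$, we get successively $f_j=f_j'$. So all $f_j$ lie in the finite-dimensional space $\mathcal E$.
\end{proof}

\section{Weights and orders of vanishing}

In this section $f$ is a simultaneous eigenfunction with eigenvalues $a,b$.

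\begin{lemma}
$f$ belongs to $\mathcal T^W$.
\end{lemma}

\begin{proof}
The function $f(x)e^{\sqrt{-a}\,x_0}$ is harmonic on $\mathfrak a\times\mathbb R$. So $f$ extends to an entire function, and (\ref{sim}) persists on $\mathfrak a_{\mathbb C}$. At a generic point of the hyperplane $\langle\alpha,z\rangle=2\pi i$, only the term of $H$ belonging to $\alpha$ has a pole. Hence $\partial_\alpha f=0$ on this hyperplane. If $\sigma$ is the reflection in it, then $f-f\circ\sigma$ is annihilated by $\Delta-a$ and has zero Cauchy data there. Thus $f=f\circ\sigma$, and so $f$ has the period $2\pi i\alpha^\vee$. Therefore $f(ix)$ is an eigenfunction of $\Delta$ on the torus $\mathfrak a/2\pi Q^\vee$.
\end{proof}

Write $f=\sum_{\lambda\in P}c_\lambda e^{\langle\lambda,\cdot\rangle}$, and let $S$ be the set of dominant $\lambda$ with $c_\lambda\ne0$. Inserting $\coth(z/2)=1+2\sum_{j\ge1}e^{-jz}$ into $Hf=bf$, we obtain
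\begin{equation}\label{freud}
\bigl(b-2\langle\rho,\mu\rangle\bigr)c_\mu=2\sum_{\alpha\in R_+}\sum_{j\ge1}k_\alpha\langle\mu+j\alpha,\alpha\rangle\,c_{\mu+j\alpha}.
\end{equation}
All weights of $f$ have the same length, so the right side vanishes for $\mu\in S$. Hence
\begin{equation}\label{level}
|\lambda|^2=a,\qquad2\langle\rho,\lambda\rangle=b\qquad(\lambda\in S).
\end{equation}
For dominant $\lambda,\mu$ we write $\lambda\to\mu$ if $\lambda\in W(\mu+j\alpha)$ for some $\alpha\in R_+$ and $j\ge1$.

\begin{lemma}\label{partner}
Let $\lambda\in S$ and $\lambda\to\mu$. Then there is a \emph{partner} $\lambda'\in S\setminus\{\lambda\}$ with $\lambda'\to\mu$. If $R$ is of type $A,D,E$ and $\lambda=\mu+\alpha_i$, then $\lambda'=\mu+\alpha_l$ with $l\ne i$.
\end{lemma}

\begin{proof}
We have $c_\mu=0$. Without a partner, the right side of (\ref{freud}) would be a positive multiple of $c_\lambda$. In the second statement, $\lambda'>\mu$, and $\lambda'-\mu$ has height $1$ by (\ref{level}).
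\end{proof}

We call $f$ \emph{pure} if $S$ lies in one class of $P/Q$. The parts of $f$ in the different classes satisfy (\ref{sim}) separately, so it suffices to classify pure functions.

For $n\ge2$, deleting an end node $i$ of the Dynkin diagram gives an irreducible subsystem $R'$ of rank $n'=n-1$, whose data we mark by primes. Put $\xi=\omega_i/|\omega_i|$ and write $x=x'+t\xi$ with $x'\perp\xi$. With $\nu=\max_{\lambda\in S}\langle\lambda,\xi\rangle$, the \emph{top part} of $f$ is
$$f^{\rm top}(x')=\lim_{t\to\infty}e^{-\nu t}f(x'+t\xi).$$
Its dominant weights are the projections of those $\lambda\in S$ which attain the maximum.

\begin{lemma}
$f^{\rm top}$ is a simultaneous eigenfunction for $R'$, and it is pure if $f$ is.
\end{lemma}

\begin{proof}
Let $t\to\infty$ in (\ref{sim}). Then $H-H'$ tends to the derivative along $2(\rho-\rho')$, which is a multiple of $\xi$. Purity follows from $Q\cap\xi^\perp=Q'$.
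\end{proof}

We now turn to the behaviour at the origin. Put $u=|x|^2$ and
$$H_0=2\sum_{\alpha\in R_+}\frac{k_\alpha}{\langle\alpha,x\rangle}\partial_\alpha,\qquad
\gamma=\sum_{\alpha\in R_+}k_\alpha,\qquad\tau=\sum_{\alpha\in R_+}k_\alpha|\alpha|^2 .$$
By irreducibility, $H=H_0+\frac{\tau}{6n}\sum x_i\partial_i+\ldots$, where the remaining terms raise the degree. If $g$ is homogeneous of degree $d$ with $\Delta g=H_0g=0$, then
\begin{equation}\label{ug}
\Delta(ug)=(2n+4d)g,\qquad H_0(ug)=4\gamma g .
\end{equation}
The \emph{order} $d$ of $f$ is the degree of its lowest Taylor term $g$ at $0$. By (\ref{sim}), $\Delta g=H_0g=0$. Positive powers of $u$ are not harmonic. So either $d=0$, or $n\ge2$ and $d$ is at least the second degree of $W$.

\begin{lemma}\label{origin}
The Taylor term of $f$ of degree $d+2$ is $\frac a{2n+4d}ug+h$, where $h$ is a harmonic invariant with $H_0h\in\mathbb Cg$. If $H_0h=0$, then
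\begin{equation}\label{rel}
b=\frac{2\gamma}{n+2d}\,a+\frac{\tau d}{6n}.
\end{equation}
If $f(0)\ne0$, then all weights in $S$ are minuscule.
\end{lemma}

\begin{proof}
The terms of degree $d$ in (\ref{sim}), together with (\ref{ug}), give $\Delta h=0$ and
$$H_0h=\Bigl(b-\frac{2\gamma a}{n+2d}-\frac{\tau d}{6n}\Bigr)g .$$
If $d=0$, then $h=0$, and so $b=2\gamma a/n$. By irreducibility,
$\sum_{\alpha\in R_+}k_\alpha\langle\lambda,\alpha\rangle\langle\lambda,\alpha^\vee\rangle=2\gamma|\lambda|^2/n$. Hence (\ref{level}) yields
$$\sum_{\alpha\in R_+}k_\alpha\langle\lambda,\alpha\rangle\bigl(\langle\lambda,\alpha^\vee\rangle-1\bigr)=0\qquad(\lambda\in S).$$
All summands are nonnegative, so they vanish.
\end{proof}

This proves Theorem \ref{main} in rank one. For $n\ge2$ we expand along the edge $\mathbb R\xi$,
$$f(x'+t\xi)=\sum_{j\ge m}f_j(x',t),\qquad f_m\neq0,$$
with $f_j$ homogeneous of degree $j$ in $x'$. Clearly $m$ is at most the order of $f^{\rm top}$.

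\begin{lemma}\label{edge}
We have $\Delta'f_m=H_0'f_m=0$. Suppose that the spaces of $W'$-invariant polynomials of degrees $m$ and $m+2$ are both one-dimensional, as is the case for $m=0$. Write $f_m=\varphi(t)g(x')$, and let $s$ be the order of $\varphi$ at $0$. Then $d\le m+s$ and
\begin{equation}\label{ind}
s(s-1)=\frac{n'+2m}{\gamma'}\bigl((\gamma-\gamma')s-\eta m\bigr),\qquad
\eta=\frac1{n'}\sum_{\alpha\in R_+\setminus R'}k_\alpha\frac{|\alpha'|^2}{\langle\alpha,\xi\rangle^2},
\end{equation}
where $\alpha'$ is the projection of $\alpha$ to $\xi^\perp$. In particular, for $m=0$ either $f(0)\ne0$ or
\begin{equation}\label{ind0}
s=1+n'(\gamma-\gamma')/\gamma'.
\end{equation}
\end{lemma}

\begin{proof}
For $t\ne0$ we expand $H-H'$ by degree in $x'$. The part which lowers the degree vanishes by $W'$-invariance. The part which preserves it is
$$\sum_{\alpha\in R_+\setminus R'}k_\alpha\Bigl(\langle\alpha,\xi\rangle\coth\Bigl(\frac{\langle\alpha,\xi\rangle t}2\Bigr)\partial_t-\frac{|\alpha'|^2}{2n'\sinh^2(\langle\alpha,\xi\rangle t/2)}\,E'\Bigr),$$
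where $E'$ is the Euler operator in $x'$; here we used that $R'$ is irreducible. The terms of degree $m-2$ in (\ref{sim}) give the first claim. With $f_{m+2}=\psi(t)|x'|^2g$, the terms of degree $m$ give
\begin{gather*}
\ddot\varphi+(2n'+4m)\psi=a\varphi,\\
4\gamma'\psi+\Bigl(\frac{2(\gamma-\gamma')}t+O(t)\Bigr)\dot\varphi-\Bigl(\frac{2\eta m}{t^2}+O(1)\Bigr)\varphi=b\varphi .
\end{gather*}
Eliminate $\psi$ and take the coefficient of $t^{s-2}$.
\end{proof}

\section{The case of type $A_{N-1}$}

Let $f$ be pure. We represent the weights in $S$ by non-increasing vectors in $\mathbb Z^N$ with a common sum, and indicate repeated entries by exponents. A \emph{pair} $(v,w)$ of such a vector $\mu$ consists of the values $v\ge w$ at two different positions. Its \emph{width} is $v-w$, and its \emph{count} is the number of entries of $\mu$ in $[w,v]$.

\begin{lemma}\label{pairs}
Let $\lambda\in S$ arise from $\mu$ by replacing a pair $(v,w)$ by $(v+1,w-1)$ and reordering. If this pair has width $0,1,2$ or $4$, or if it has count $2$, then $\mu$ has a different pair with the same width and count.
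\end{lemma}

\begin{proof}
A partner arises by replacing a pair $(v',w')$ by $(v'+j,w'-j)$. By (\ref{level}), $j(j+v'-w')=v-w+1$. If this number is $1$ or a prime, then $j=1$. If the count is $2$, then $\lambda-\mu$ is a simple root, and we can take $j=1$ by Lemma \ref{partner}. So the widths agree. For $j=1$ the height increases by the count minus $1$, so the counts agree by (\ref{level}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in type $A$]
Let $N\ge3$ and delete the first node. By induction, after a common shift of all entries, the elements of $S$ with maximal first entry $M$ are given by one of the following:
\begin{enumerate}
\item[(a)] $\lambda=(M,1^l,0^j)$ with $l\ge0$, $j\ge1$;
\item[(b)] $\lambda=(M,3,1^l,0,0)$ and $\tilde\lambda=(M,2,2,1^l,-1)$ with $l\ge0$, $M\ge3$;
\item[(c)] $\lambda=(M,2,1^{r-2},0^{r+1})$ and $\tilde\lambda=(M,1^{r+1},0^{r-2},-1)$ with $r,M\ge2$.
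\end{enumerate}

We first exclude (b) and (c) by Lemma \ref{pairs}. If $M\in\{2,3,5\}$, let $\mu$ arise from $\tilde\lambda$ by replacing $M,-1$ by $M-1,0$. These are the extreme values of $\mu$, so no other pair has the same width.

Let $M=4$. Then $\lambda$ arises from the pair $(3,1)$ of $(3,3,1^{l+1},0)$ or of $(3,2,1^{r-1},0^r)$. The first vector has no other pair of width $2$. The second has only $(2,0)$, whose count is $2r\ne r+1$.

Let $M\ge6$. In case (c), the first two entries of $\tilde\lambda-\alpha_1=(M-1,2,1^r,0^{r-2},-1)$ form a pair of count $2$ and width at least $3$, and there is no other. In case (b), the vector $\lambda-\alpha_1=(M-1,4,1^l,0,0)$ needs a second pair of count $2$ and width $M-5>0$. This forces $l=1$ and $M=8$. But then $\tilde\lambda-\alpha_1=(7,3,2,1,-1)$ has no second pair of count $2$ and width $4$.

So we are in case (a). If $M\le1$, then $\lambda$ is minuscule. For $M=2,3,4$ we use the pair $(M-1,1)$ of $\mu=(M-1,1^{l+1},0^{j-1})$, which has count $l+2$.
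\begin{itemize}
\item For $M=2$ the second pair must be $(0,0)$, so $j=l+3$. Thus $N=2r$ and $\lambda=\omega_1+\omega_{r-1}$ with $r=l+2$.
\item For $M=3$ it must be $(1,0)$, so $j=2$. Thus $\lambda=2\omega_1+\omega_{N-2}$.
\item For $M=4$ there is no second pair.
\end{itemize}
For $M\ge5$, the vector $\lambda-\alpha_1$ needs a second pair of count $2$ with the width of its first two entries, which is at least $2$. This leaves only $\lambda=(5,1,0)$, with partner $\lambda'=(4,3,-1)$. Here $S=\{\lambda,\lambda'\}$, as $S$ lies on a circle and on a line. Equation (\ref{freud}) for $\mu=(4,2,0)$ and $\mu=(3,3,0)$ gives $4c_\lambda+4c_{\lambda'}=0=4c_\lambda+10c_{\lambda'}$, which is impossible.

Hence $S$ contains a minuscule weight or a weight $\lambda$ from the table, and each of these is determined by its class and its length. Subtract the multiple of the corresponding known eigenfunction which removes this weight. What we have shown applies to any nonzero remainder, so the remainder is zero.
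\end{proof}

We translate this into the setting of \cite[Section 3]{RV}. Let $(\widetilde Z_{t,\kappa})_{t\ge0}$ be the diffusion of $N$ particles $z_j=e^{ix_j}$ on the unit circle $\mathbb T$ with generator
$$\frac1\kappa\Delta+\sum_{j}\sum_{l\ne j}\cot\Bigl(\frac{x_j-x_l}2\Bigr)\frac{\partial}{\partial x_j}.$$
In terms of the elementary symmetric polynomials $e_l(z)$, put
$$\Phi=\operatorname{Im}\bigl(e_1^2\,\overline{e_2}\bigr)\quad(N\ge3),\qquad
\Psi=e_1e_{r-1}-\overline{e_1}\,e_{r+1}\quad(N=2r\ge4).$$

\begin{corollary}
For all $\kappa>0$ and all starting points, the processes
$$e^{(6/\kappa+4N-6)t}\,\Phi(\widetilde Z_{t,\kappa})\qquad\text{and}\qquad
e^{((r+2)/\kappa+r^2+2r-2)t}\,\Psi(\widetilde Z_{t,\kappa})$$
are martingales, for $N\geq 3$ and $N=2r\geq4$ respectively. Every symmetric $C^2$-function on $\mathbb T^N$ which is an eigenfunction of the generator for two values of $\kappa$ is a linear combination of the functions $e_N^je_l$, $e_N^j\Phi$, $e_N^j\Psi$ $(j\in\mathbb Z)$, as far as these are defined.
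\end{corollary}

\begin{proof}
The function $e_1^2\,\overline{e_2}$ is the orbit sum of $(2,0^{N-3},-1,-1)$ plus a real function. The functions $e_1e_{r-1}-re_r$ and $\overline{e_1}\,e_{r+1}-re_r$ are the orbit sums of $(2,1^{r-2},0^{r+1})$ and $(1^{r+1},0^{r-2},-1)$. So $\Phi$ and $\Psi$ correspond to the first two rows of the table, where for $\Psi$ the center of gravity adds $r/2$ to $a$. Dynkin's formula gives the martingales.

Conversely, a common eigenfunction is a Laurent polynomial. Apply Theorem \ref{main} to its homogeneous components, restricted to $\sum x_j=0$.
\end{proof}

\section{The cases of type $D$ and $E$}

By Lemma \ref{origin}, it remains to determine the pure $f$ with $f(0)=0$. For these, $|S|\ge2$.

For $D_3=A_3$ and for $D_5$, the functions in Theorem \ref{main} have the same span as
$$1,\quad\sum\cosh x_i,\quad\prod\cosh\frac{x_i}2,\quad\prod\sinh\frac{x_i}2,\quad\prod\sinh x_i,\quad\prod\sinh x_i\sum\cosh x_j ,$$
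and only the third and fourth of these have equal $a$. So once the theorem is known for $D_n$ with $n=3$ or $5$, all simultaneous eigenfunctions of $D_n$ have order $0$ or $n$.

\begin{proof}[Proof of Theorem \ref{main} for $D_4$]
The $W$-invariant polynomials are generated by $u$, a sextic fixed by $S_3$, and two harmonic quartics which span the two-dimensional irreducible representation of $S_3$. In particular, the harmonic invariants of degree $6$ are fixed by $S_3$. The alternating invariants begin in degree $12$, and those of degree $14$ are divisible by $u$.

Let $d=4$. In Lemma \ref{origin}, $H_0h$ is fixed by $S_3$ and $g$ is not. So $H_0h=0$ and $b=2a+4$. By (\ref{D4}), this means
$$T=\Sigma(6-4c-\Sigma)-2(c-2)(2c-1).$$
Up to $S_3$, the solutions are
$$[1,0,0;0],\quad[2,0,0;0],\quad[2,1,0;0],\quad[0,0,0;2],\quad[1,1,0;1],$$
with $a=1,4,7,8,9$. Only the second and third $S_3$-orbits contain two weights of one class. Since $f(0)=0$, the coefficients of the orbit sums in $f$ add up to zero. So $f$ lies in the asserted span.

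Let $d>4$. Every $F\ne0$ in the $S_3$-module generated by $f$ is a simultaneous eigenfunction of order greater than $4$. Apply Lemma \ref{edge} to $F$ with $R'=D_3$. Then $m\in\{0,3\}$. The case $m=0$ is impossible, as it gives $s\in\{0,4\}$. Hence $F_m=\varphi(t)x_2x_3x_4$, and (\ref{ind}) reads $s(s-1)=9(s-1)$. Thus $F$ has order at most $12$, and it is not fixed by the transposition $x_4\mapsto-x_4$.

As this holds for all such $F$, the function $f$ is alternating. So $d=12$ and $h=0$, and (\ref{rel}) gives $7b=6a+84$. The class of $f$ is fixed by $S_3$, so it is $Q$. For a weight in $S$ the $p_i$ are therefore distinct and of equal parity, whence $\Sigma\ge6$ and $T\ge\Sigma^2/3+8$. By (\ref{D4}),
$$0=6a+84-7b\ge(\Sigma-6)(4\Sigma-18)+c\,(12\Sigma+12c-70).$$
This forces $\Sigma=6$ and $c=0$, and $f$ is a multiple of the function in the table.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $D_n$, $n\ge5$]
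Take $R'=D_{n-1}$. The top part is not minuscule, because otherwise $m=0$, and (\ref{ind0}) gives $s=3+2/(n-2)\notin\mathbb Z$. If the weights of $f$ have integer entries, we may assume that $f$ is even or odd in $x_n$. By induction, after changing the sign of $x_n$ if necessary, one of the following holds for some $M$:
\begin{enumerate}
\item[(a)] $f$ is odd in $x_n$ and $(M,1^{n-1})\in S$;
\item[(b)] $f$ is odd in $x_n$ and $(M,2,1^{n-2})\in S$;
\item[(c)] $n=5$ and $(M,2,0,0,0),\ (M,1,1,1,1)\in S$;
\item[(d)] $n=5$ and $(M,\frac52,\frac12,\frac12,\frac12)\in S$;
\item[(e)] $n=5$ and $(M,5,1,1,1),\ (M,4,2,2,2)\in S$.
\end{enumerate}

Let $\lambda$ be any of these weights, and suppose $\lambda_1-\lambda_2\ge2$. Then $\mu=\lambda-\alpha_1$ is dominant and orthogonal to $\alpha_3,\ldots,\alpha_{n-1}$. Every node $l\ne1$ has a neighbour among $3,\ldots,n-1$, so $\mu+\alpha_l$ is not dominant. This contradicts Lemma \ref{partner}. Hence $\lambda_1-\lambda_2\le1$.

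In cases (b)--(e) there remain six weights, for which we use
\begin{align*}
(3,2,1^{n-2})&\to(2^3,1^{n-3}),&(2,2,1^{n-2})&\to(1^n),\\
(2,2,0,0,0)&\to0,&(5,5,1,1,1)&\to(1^5),\\
\tfrac12(5,5,1,1,1)&\to\tfrac12(1^5),&\tfrac12(7,5,1,1,1)&\to\tfrac12(1^4,-1).
\end{align*}
In the first case a partner is conjugate to $\mu+\alpha$ with $\alpha\perp\mu$. It therefore has an entry $0$, which is impossible for odd $f$. In the other five cases, the number $j(j+\langle\mu,\alpha\rangle)=(a-|\mu|^2)/2$ equals $3,4,24,6,9$ respectively, and it determines $j$ and $\langle\mu,\alpha\rangle$. The stabilizer of $\mu$ is transitive on the roots with given $\langle\mu,\alpha\rangle$. So there is no partner.

Thus (a) holds with $M\in\{1,2\}$, and we finish by subtraction as in type $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $E_6,E_7,E_8$]
For $E_6$ we apply Lemma \ref{edge}, with $R'=D_5$, to an arbitrary simultaneous eigenfunction. Then $m\le5$. The harmonic invariant quartic of $D_5$ is $7\sum x_i^4-3u^2$, and $H_0'$ maps it to $-32u$. Hence $m\in\{0,5\}$. We have $\gamma'=20$, $\gamma-\gamma'=16$ and $\eta=16/3$. For $m=5$, (\ref{ind}) becomes
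\begin{equation}\label{noint}
s^2-13s+20=0,
\end{equation}
which has no integer solution. So $m=0$ and $s\in\{0,5\}$. Thus every simultaneous eigenfunction has order $0$ or $5$.

Now let $f$ be pure with $f(0)=0$. The even function $f(x)+f(-x)$ can have neither order, so $f$ is odd. Hence $S\subset Q$, and $\lambda\ne\lambda^*$ for $\lambda\in S$. There is no harmonic invariant of degree $7$, so $b=\frac92a+10$. As $b$ is an even integer, $4$ divides $a$. Moreover $b^2\le4|\rho|^2a=312a$, so $a\le8$. By (\ref{E6list}), $f$ is a multiple of the function in the table.

For $E_7\supset E_6$ we again have $m\in\{0,5\}$, now with $\gamma'=36$, $\gamma-\gamma'=27$ and $\eta=9$. The case $m=5$ leads to (\ref{noint}) once more, and (\ref{ind0}) gives $s=11/2$. So $f(0)\ne0$ for all simultaneous eigenfunctions. For $E_8\supset E_7$ it follows that $m=0$, and (\ref{ind0}) gives $s=22/3$. So again $f(0)\ne0$.
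\end{proof}

\section{The cases with two root lengths}

\begin{proof}[Proof of Theorem \ref{main} for $B_n,C_n,F_4,G_2$]
Suppose that $f$ is pure with $f(0)=0$. We delete an end node such that $R'$ has rank one or two root lengths. By induction the top part is minuscule. So $m=0$, and $s$ is given by (\ref{ind0}). As $-1\in W$, the integer $s$ is even. Also $s\ge d\ge4$, and $s\ge d\ge6$ for $F_4$ and $G_2$.

Scale $k$ so that its two values are $1$ and $\theta$. For $B_n$ and $C_n$ with $n\ge3$, let $\theta$ be the value on the roots along the coordinate axes. Then $s=2+n/(n-2+\theta)$, which forces $n=3$, $\theta=\frac12$ and $s=d=4$. For $B_2,G_2,F_4$, one end node gives
$$s=2+2\theta,\qquad s=3+3\theta,\qquad s=4+\frac{6\theta}{2+\theta}$$
respectively, and the other gives the same with $1/\theta$ in place of $\theta$. Hence $\theta=1$, and $d=4,6,6$.

We next check that $H_0h=0$ in Lemma \ref{origin}. For $B_2$ and $G_2$ there is no harmonic invariant of degree $d+2$. For $F_4$, the operator $H_0$ commutes with the isometry induced by the symmetry of the Coxeter graph, since $\theta=1$. This isometry acts by $-1$ and $+1$ on the harmonic invariants of degrees $6$ and $8$ respectively; see \cite[Chapter 14]{C}. So $H_0h\in\mathbb Cg$ implies $H_0h=0$. For $B_3$ and $C_3$, in terms of monomial symmetric polynomials, $g$ is a multiple of $M_4-3M_{22}$, and $h$ is a multiple of $2M_6-15M_{42}+180M_{222}$. The operator $H_0$ maps the latter to $-24(3M_4+13M_{22})$, so $h=0$.

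Now (\ref{rel}) and $b^2\le|2\rho|^2a$ give, in the coordinates of \cite{B}:
$$\begin{array}{c|ccccc}
R&B_2&G_2&B_3&C_3&F_4\\ \hline
b&\frac45a+2&\frac67a+12&\frac{15}{11}a+3&\frac{15}{11}a+4&3a+9\\[2pt]
|2\rho|^2&10&56&107/4&35&156\\
\text{bound}&a<11&a<44&a<10&a<13&a<11
\end{array}$$
In these ranges, the only distinct dominant weights of equal length are
\begin{itemize}
\item $(3,0,0)$ and $(2,2,1)$ for $B_3$ and $C_3$;
\item $\frac12(5,1,1)$ and $\frac12(3,3,3)$ for $B_3$;
\item $(3,0,0,0)$ and $\frac12(5,3,1,1)$ for $F_4$.
\end{itemize}
We have $2\rho=\frac12(9,5,1)$, $(5,3,1)$, $(11,5,3,1)$ for $B_3,C_3,F_4$. In each case the two values of $\langle\rho,\lambda\rangle$ differ. By (\ref{level}), $|S|=1$, which contradicts $f(0)=0$.
\end{proof}

\section{The non-compact case of type $BC_N$}

Fix $q\ge p>N-1$. In \cite[Section 5]{RV}, the multiplicities on the short, long and middle roots of $BC_N$ are
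$$\kappa(q-p),\qquad\kappa(p-N+1)-\tfrac12,\qquad\kappa .$$
In the variables $z_i=\cosh x_i-1$, the renormalized generator is $\widetilde L_\kappa=\frac1\kappa A+H$ with
\begin{align*}
A&=\sum_iz_i(z_i+2)\partial_i^2,\\
H&=\sum_i\Bigl((q-p)(z_i+2)+2(p-N+1)(z_i+1)+2\sum_{j\ne i}\frac{z_i(z_i+2)}{z_i-z_j}\Bigr)\partial_i .
\end{align*}
Each operator is the sum of a part which preserves the degree and a part which lowers it by one. With $c=2(q-N+1)>0$, the lowering parts are
$$A_-=2\sum_iz_i\partial_i^2,\qquad H_-=c\sum_i\partial_i+4\sum_{i<j}\frac{z_i\partial_i-z_j\partial_j}{z_i-z_j}.$$
For $e_l=e_l(z)$, a direct computation gives $Ae_l=0$ and $He_l=r_le_l+\beta_le_{l-1}$, where $e_{-1}=0$ and
$$r_l=l(p+q-l+1),\qquad\beta_l=(N-l+1)\bigl(c+2(N-l)\bigr)>0 .$$

\begin{lemma}\label{affine}
Let $c>0$, and let $g$ be a homogeneous symmetric polynomial such that $A_-g=0$ and $H_-g$ has degree at most $1$ in each variable. Then $g$ is a multiple of some $e_l$. In particular, if $A_-g=H_-g=0$, then $g$ is constant.
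\end{lemma}

\begin{proof}
We use induction on $N$ with $c$ fixed. Let $z_1^s\,\tilde g(z_2,\ldots,z_N)$ be the leading term of $g$ in $z_1$, and suppose $s\ge2$. All terms of $A_-$ and $H_-$ which involve the index $1$ lower the degree in $z_1$. The coefficients of $z_1^s$ therefore show that $\tilde g$ is killed by both operators in $N-1$ variables. So $\tilde g$ is a nonzero constant; for $N=1$ this is trivial. Then
$$A_-g(z_1,0,\ldots,0)=2s(s-1)\tilde g\,z_1^{s-1}\ne0,$$
a contradiction. Hence $s\le1$. The last claim follows from $\beta_l>0$.
\end{proof}

\begin{theorem}
Let $f\neq0$ be $W$-invariant and real-analytic on a ball around $x=0$. If $f$ is an eigenfunction of $\widetilde L_\kappa$ for two values of $\kappa$, then $f$ is a multiple of one of the $N+1$ eigenfunctions in \cite[Lemma 5.1]{RV}, which have the eigenvalues $r_0,\ldots,r_N$.
\end{theorem}

\begin{proof}
The function $f$ is a symmetric power series in $z$ with $Af=af$ and $Hf=bf$. Its lowest term is killed by $A_-$ and $H_-$, so it is constant. We normalize $f(0)=1$. As $Af(0)=0$, we get $a=0$.

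Put $F=\sum_{l=0}^Nc_le_l$ with $c_0=1$ and $c_{l+1}=(b-r_l)c_l/\beta_{l+1}$. Then $v=f-F$ satisfies
$$v(0)=0,\qquad Av=0,\qquad(H-b)v=(b-r_N)c_N\,e_N .$$
Suppose $v\ne0$, and let $g$ be its lowest term, of degree $d\ge1$. Then $A_-g=0$, and $H_-g$ is the part of degree $d-1$ of $(b-r_N)c_Ne_N$. By Lemma \ref{affine}, $g$ is a multiple of $e_d$, so $d\le N$. But then $H_-g=0$, which contradicts $\beta_d>0$.

Hence $f=F$ and $(b-r_N)c_N=0$, which means $\prod_{l=0}^N(b-r_l)=0$. So $b=r_l$ for some $l$. Since $f$ is determined by $b$, it agrees with the corresponding eigenfunction of \cite{RV}.
\end{proof}

\end{document}
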